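# Recurrent amplification sets the power-law geometry of population responses in sparse random networks

Claude

*Autonomous unpublished manuscript*

**In mouse visual cortex, the variance of the $n$th principal component of the population code has been reported to fall as $n^{-\alpha}$, with $\alpha$ a little above the value $1+2/d$ that smoothness demands for $d$-dimensional stimuli. Smoothness gives only an inequality, and explains neither the power law nor its closeness to the bound. Here we derive both from a circuit. We study large, sparse, random recurrent networks of smooth sigmoidal neurons, with Gaussian input filters and random thresholds, under a contraction condition that makes activity settle. We prove that the eigenspectrum is a power law if and only if a single connection can have gain above one. The variances are then of order $n^{-1-\kappa/d}$ for every $d$-dimensional ensemble, where $\kappa$ is the order at which the moments of small perturbations stop decaying. The exponent equals $1+2/d$ exactly when the network is marginally stable in mean square. Whenever recurrence amplifies the code's sensitivity by a sufficiently large but finite factor, the exponent is forced to lie just above $1+2/d$, for all $d$ at once.**

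## Introduction

Stringer et al. [1] measured the eigenspectrum of visual cortical responses and reported power laws with exponents 3.43, 1.65, 1.49 and 1.04, for stimuli of dimension 1, 4 and 8 and for natural images. Whitening the images left the exponent almost unchanged. They also proved that a code with finite mean squared derivative must have eigenvalues $\lambda_n=o(n^{-1-2/d})$. A reanalysis has since argued for a broken power law with a somewhat steeper tail [2].

The theorem of Ref. [1] is one-sided. A smooth code can have an exponentially decaying spectrum, or finite rank. Two questions therefore remain. Why should a circuit produce a power law at all? And why should its exponent follow the bound as $d$ changes?

Power laws can come from a kink in the neuronal transfer function, which then fixes the exponent [3, 4]. They can be inherited from the input [5, 6], although the whitening experiment argues against this. Within a family of power-law codes, the critical exponent can balance energy against information [7]. Closest to our subject, simulations of echo-state networks gave exponents near the cortical ones at the edge of chaos [8], and mean-field calculations relate power laws to the roughness of kernels in chaotic and discretely signalling networks [9]. We know of no proof that a network of smooth neurons produces the law $n^{-1-2/d}$.

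Here we give such a proof, and determine the exponent throughout a class of sparse recurrent networks. No power law is built into the weights, the transfer function or the stimuli.

The mechanism is random multiplication, whose heavy tails were found by Kesten and Goldie [10, 11] and extended to linear recursions on trees [12]. Baxendale and Stroock used moment growth rates and their eigenfunctions to study nearby trajectories of stochastic flows [13], and our test functions follow theirs in spirit. Kuramoto and Nakao argued that the same mechanism gives power-law spatial correlations [14]. We control a nonlinear, branching version of it, to all orders in the stimulus, and convert the result into matching upper and lower bounds on eigenvalues.

## A recurrent network of smooth neurons

A stimulus is a unit vector $s\in\mathbb R^D$, such as a contrast-normalized image. Cell $c$ receives a drive $u_c(s)=U(w_c\cdot s)$ through a Gaussian filter $w_c$, and input from $B$ randomly chosen cells $c1,\dots,cB$. Its steady-state response is

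$$\phi(c,s)=\sigma\big(h_c(s)-b_c\big),\qquad h_c(s)=u_c(s)+\sum_{j=1}^B J_{cj}\,\phi(cj,s). \tag{1}$$

Here $\sigma$ is a smooth sigmoid, the weights $J_{cj}$ are bounded and random, and the thresholds $b_c$ have density $\rho$. All results assume conditions A1 and A2 of the Methods. The second is a contraction condition. It holds, however steep the sigmoid, if $B\,\mathbb E|J|\sup\rho<1$.

The *gain* of a connection is $|J_{cj}|\sigma'(h_c-b_c)$. Let $\Gamma=\operatorname{ess\,sup}|J|\cdot\sup\sigma'$ be its largest possible value. The gain $g_\pi$ of a path $\pi$ is the product of the gains along it. Summing over the paths of length $t$ that end at a given cell of the infinite network, define

$$m(p)=\lim_{t\to\infty}\Big(\mathbb E\sum_{|\pi|=t}g_\pi^{\,p}\Big)^{1/t}. \tag{2}$$

This is the growth rate of the $p$th moment of a small perturbation. If $\Gamma>1$, then $m$ crosses 1 from below at a unique point $\kappa>1$. If $\Gamma\le1$, we put $\kappa=\infty$.

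## Power-law and the growth of perturbations

Our main result (Theorem 5) is that $\kappa$ determines the decay of the eigenspectrum. If $\Gamma>1$, then for every stimulus ensemble of dimension $d$ there are constants $c,C>0$ with

$$c\,n^{-1-\kappa/d}\le\lambda_n\le C\,n^{-1-\kappa/d}\qquad\text{for all } n. \tag{3}$$

If $\Gamma\le1$, the spectrum decays faster than every power. In a network of $N$ cells, (3) holds with high probability up to a rank that grows as a power of $N$ (Corollary 5.1).

The intuition is that a chain of high-gain connections turns broad tuning into a sharp step. Long chains are exponentially rare and exponentially sharp. As a result, the fraction of cells that respond very differently to two stimuli at angle $r$ is of order $r^\kappa$ (Theorem 2). The network thus generates a scale-free mixture of tuning widths, of the kind postulated in Example 3 of Ref. [1].

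## Power-law and stimulus statistics

The ensemble enters the exponent in (3) only through $d$. An invertible linear filter followed by contrast normalization preserves $d$, so whitening does not change the exponent. As $d$ grows, the exponent tends to 1 for every finite $\kappa$.

There is also a lower bound that is uniform over high-dimensional ensembles. If $\Gamma>1$ and two random stimuli are rarely similar, the variance beyond rank $n$ is at least of order $(\log n)^{-\kappa/2}$ (Corollary 5.2). This is the tail of a $1/n$ spectrum with a logarithmic correction.

## Power-law and the border of smoothness

Let $g=m(2)^{1/2}$. The variance of a small random perturbation is multiplied by about $g^2$ at each step. The condition $g=1$ is the analogue of the criterion for the onset of chaos in dense networks [15], although our networks settle on both sides of it. Theorem 6 shows that

$$g<1,\quad g=1,\quad g>1\qquad\text{correspond to}\qquad \kappa>2,\quad \kappa=2,\quad \kappa<2 .$$

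A network that is marginally stable in mean square therefore has $\lambda_n$ of order $n^{-1-2/d}$ for every $d$, with no logarithmic correction. Such networks exist (Example 1).

Call the mean squared derivative of the code its *sensitivity*, and let $R$ be the factor by which recurrence multiplies it. Theorem 6 also shows that, if the sensitivity is finite and $R$ is large enough,

$$1+\frac2d\;<\;\alpha\;\le\;1+\frac2d+\frac{C}{R\,d}. \tag{4}$$

The constants are explicit. When $\log\rho$ is Lipschitz, they depend only on its Lipschitz constant, the largest weight and the margin in the contraction condition. Within this class of networks, (4) is a converse to the bound of Ref. [1]. It resembles Gabaix's account of Zipf's law, in which a large but finite mean pins a tail exponent near its critical value [16].

## Discussion

Stringer et al. proposed that the cortical exponent reflects a compromise between efficiency and smoothness. In our networks, if efficiency is read as high sensitivity, this proposal becomes a theorem. The circuit need not adjust its spectrum separately for each ensemble, because one dynamical quantity sets all the exponents.

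The model makes three predictions. The product $d(\alpha-1)$ should be the same across ensembles. It should equal the exponent with which the fraction of strongly changing cells depends on stimulus separation. Sufficiently weakening recurrent connections should abolish the power law. The exponents of Ref. [1] give $d(\alpha-1)=2.4$, $2.6$ and $3.9$ for $d=1$, 4 and 8. The first two are close and the third is not. These are fits over limited ranges, while (3) fixes the slope only asymptotically.

We do not claim that cortex satisfies our assumptions. Cortical circuits contain a few strong synapses among many weak ones [17, 18], but a gain above one is a substantial requirement. Our proofs also do not cover learned connectivity, the limit of infinite in-degree, or chaotic activity.

## Methods

### Assumptions

The filters $w_c\sim N(0,I_D)$, thresholds $b_c$ and weights $J_{cj}$ are all independent. The weights are copies of a variable $J$, and $D\ge2$.

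**A1.** The function $\sigma$ maps $\mathbb R$ onto $(0,1)$, with $\sigma'>0$. The function $U$ is bounded and non-constant. Both have bounded derivatives of every order. The density $\rho$ is continuous, positive and of bounded variation. The variable $J$ is bounded and not almost surely zero.

**A2.** For $p_0=1$, or for some $p_0\in(1,2]$ if $J$ is symmetric,

$$\beta:=B\,\mathbb E|J|^{p_0}\,\chi<1,\qquad\text{where }\chi=\sup_h\mathbb E\,\sigma'(h-b)^{p_0}.$$

For $p_0=1$ we have $\chi\le\sup\rho$, since $\int\sigma'=1$.

### Finite and infinite networks

In the finite network, each of $N$ cells chooses its $B$ inputs independently and uniformly. In the infinite network, the cells upstream of a given cell form a $B$-ary tree. We drop the label $c$ for the root of this tree. The two kernel functions are

$$K_N(s,s')=\frac1N\sum_c\phi(c,s)\phi(c,s'),\qquad K(s,s')=\mathbb E[\phi(s)\phi(s')].$$

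### Stimulus ensembles and eigenspectra

An ensemble is a probability measure $\mu$ on the unit sphere. It has *dimension* $d>0$ if two conditions hold. First, for every $r\le1$ its support can be covered by $Cr^{-d}$ balls of radius $r$. Second, $\mu\ge c\mu'$ for some probability measure $\mu'$ that gives every ball of radius $r$ mass at most $Cr^d$. Any distribution with a density on a compact $d$-dimensional $C^1$ submanifold qualifies.

We write $\lambda_1\ge\lambda_2\ge\dots$ for the eigenvalues of $K$ on $L^2(\mu)$, and $\Lambda_n=\sum_{i>n}\lambda_i$. Subtracting each cell's mean response is a rank-one change, which does not affect (3).

### Sensitivity

For stimuli $s,s'$ at angle $r$, put

$$\mathcal E=\lim_{r\to0}r^{-2}\,\mathbb E(\phi(s')-\phi(s))^2,\qquad \mathcal E_0=\mathbb E\big[\sigma'(h(s)-b)^2\,U'(w\cdot s)^2\big],\qquad R=\mathcal E/\mathcal E_0 .$$

Thus $\mathcal E_0$ is the sensitivity when the recurrent input is held fixed.

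## Supplementary Discussion

## 1. The code and its growth rates

Assumptions A1 and A2 are in force throughout. The positive constants $c,C$ may change between lines. They may depend on the network and on fixed exponents, but not on $r$, $\tau$, $n$ or $N$. The symbol $\asymp$ means that the ratio of the two sides lies between two such constants, and $\|\cdot\|_q$ is the $L^q$ norm over the random network.

### 1.1 Summary of results

Theorem 1 constructs the code. Theorems 2 and 3 estimate how responses differ between nearby stimuli. Theorem 4 deduces that the kernel is a scale-free mixture, and Theorem 5 computes its eigenspectrum. Theorem 6 relates the exponent to stability and amplification.

### 1.2 The large-network limit

If $h,h'$ are independent of $b$, Jensen's inequality gives

$$\mathbb E_b|\sigma(h'-b)-\sigma(h-b)|^{p_0}\le\chi\,|h'-h|^{p_0}. \tag{5}$$

If the $\xi_j$ are identically distributed and independent of the weights, then

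$$\mathbb E\Big|\sum_jJ_j\xi_j\Big|^{p_0}\le B\,\mathbb E|J|^{p_0}\,\mathbb E|\xi_1|^{p_0}. \tag{6}$$

For $p_0=1$ this is the triangle inequality. For symmetric weights, average over their signs and use $\mathbb E|\sum\pm y_j|^{p_0}\le(\sum y_j^2)^{p_0/2}\le\sum|y_j|^{p_0}$.

Let $\phi^0=0$, and obtain $\phi^{t+1}$ by inserting $\phi^t$ on the right of (1).

**Theorem 1.** *On the tree, $\phi^t(s)$ converges almost surely, for each $s$, to a solution of (1). There are $c_0,\epsilon>0$ such that the finite network, after $\lfloor c_0\log N\rfloor$ steps, satisfies*

$$\mathbb E\big(K_N(s,s')-K(s,s')\big)^2\le CN^{-\epsilon}\quad\text{for all }s,s'.$$

*If $p_0=1$, the same holds for any measurable choice of exact steady states of the finite network.*

*Proof.* By (5) and (6), $\mathbb E|\phi^{t+1}-\phi^t|^{p_0}\le\beta^t$. This gives convergence, and the tree kernel at step $t$ is within $C\beta^{t/p_0}$ of $K$.

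In the finite network, the depth-$t$ input neighborhoods of two given cells are disjoint trees, except with probability at most $\epsilon_N=C(B+1)^{2t}/N$. The finite and tree kernels at step $t$ therefore have mean squared difference at most $C\epsilon_N$. Now take $c_0$ small.

If $p_0=1$, give every cell the interval $[0,1]$ and propagate these intervals through (1) for $t$ steps. The resulting intervals contain $\phi^t$ and every steady state. On the tree, (5) shows that their expected width is at most $\beta^t$. In the finite network it is therefore at most $\beta^t+\epsilon_N$, which gives the last claim. ∎

### 1.3 Growth rates

Fix $s$, and write $z=h(s)-b$ and $x=\sigma(z)$ for the root. Let $W$ have the law of $z$ with one recurrent input removed. It has a positive density, and its law does not depend on $s$. With $J$ independent of $W$, define for $p\ge1$ an operator on $C[0,1]$ by

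$$\mathcal L_pf(x)=B\,\mathbb E\big[|J|^p\,\sigma'(W+Jx)^p\,f(\sigma(W+Jx))\big].$$

Let $\xi\ge0$ be any function of the tree, and let $\xi_j$ be the same function of the $j$th subtree. Conditioning on that subtree gives

$$\mathbb E\Big[f(x)\,\sigma'(z)^p\sum_j|J_j|^p\xi_j\Big]=\mathbb E\big[\mathcal L_pf(x)\,\xi\big]. \tag{7}$$

**Lemma 1.** *The limit (2) exists, and there is a continuous $e_p>0$ with $\mathcal L_pe_p=m(p)e_p$. The function $\log m$ is convex and $m(p_0)\le\beta$. If $\Gamma>1$, there is a finite $\kappa>p_0$ such that $m<1$ on $[p_0,\kappa)$, $m(\kappa)=1$, and $m>1$ beyond $\kappa$. If $\Gamma\le1$, then $m\le\beta$ on $[p_0,\infty)$.*

*Proof.* Translation of the density of $W$ is continuous in $L^1$, so $\mathcal L_p$ is compact by the Arzelà–Ascoli theorem. It maps nonzero non-negative functions to strictly positive ones. By the Krein–Rutman theorem [19], such an operator has a strictly positive eigenfunction whose eigenvalue is its spectral radius.

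Iterating (7) gives $\mathbb E\sum_{|\pi|=t}g_\pi^p=\mathbb E\,\mathcal L_p^t1(x)$. Comparing 1 with $e_p$ identifies the eigenvalue with (2). Hölder's inequality gives convexity.

Finally, $\min\mathcal L_p1\le m(p)\le\max\mathcal L_p1$. The upper bound gives $m(p_0)\le\beta$. If $\Gamma>1$, the lower bound tends to infinity with $p$. If $\Gamma\le1$, then (2) is non-increasing in $p$. ∎

## 2. Responses to nearby stimuli

### 2.1 A balance equation

Fix $s,s'$ at angle $r\le1$. Put $\Delta=\phi(s')-\phi(s)$, and let $\Delta_j$ be its copy for the $j$th input. Define

$$Y_0=u(s')-u(s),\qquad Y_j=J_j\Delta_j,\qquad H=\sum_{j=0}^BY_j,\qquad G_z(y)=\sigma(z+y)-\sigma(z).$$

Then $\Delta=G_z(H)$. The $Y_j$ are bounded, mutually independent and independent of $b$. Each is symmetric, because the reflection exchanging $s$ and $s'$ preserves the law of the filters. Also $\|Y_0\|_q\le Cr$ for every $q$. By (5) and (6), $\|\Delta\|_{p_0}\le Cr+\beta^{1/p_0}\|\Delta\|_{p_0}$, so

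$$\|\Delta\|_{p_0}\le Cr. \tag{8}$$

For non-decreasing $\omega$, say that $f$ has *slope bound* $\omega$ if $f(0)=0$ and $|f(y)-f(y')|\le\omega(\max(|y|,|y'|))\,|y-y'|$. Such a function satisfies

$$\Big|f\Big(\sum_{j=0}^By_j\Big)-\sum_{j=0}^Bf(y_j)\Big|\le2\sum_{i\ne j}\omega\big((B+1)|y_i|\big)\,|y_j|. \tag{9}$$

To see this, let $y_i$ have the largest modulus. Compare $f(\sum y_j)$ with $f(y_i)$, and each other $f(y_j)$ with $f(0)$.

Two operators describe the passage of a difference through a single connection, exactly and to first order. With $Z=W+Jx$, they are

$$\mathcal TV(x,y)=B\,\mathbb E\,V\big(\sigma(Z),G_Z(Jy)\big),\qquad \mathcal T_0V(x,y)=B\,\mathbb E\,V\big(\sigma(Z),\sigma'(Z)Jy\big).$$

Put $v_q(x,y)=e_q(x)|y|^q$. Then

$$\mathcal T_0v_q=m(q)v_q,\qquad \mathcal T|y|^{p_0}\le\beta|y|^{p_0}. \tag{10}$$

Slope bounds for $V$ will refer to $y$ and be uniform in $x$. Since $|G_z(y)-\sigma'(z)y|\le Cy^2$, a slope bound $Ct^{q-1}$ implies

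$$|\mathcal TV-\mathcal T_0V|\le C|y|^{q+1}. \tag{11}$$

**Lemma 2.** *If $V$ has slope bound $\omega$, then*

$$\Big|\mathbb E(V-\mathcal TV)(x,\Delta)-\mathbb E\,V(x,G_z(Y_0))\Big|\le Cr\sum_{i=0}^B\mathbb E\,\omega(C|Y_i|),$$

*where $C$ does not depend on $V$ or $\omega$.*

*Proof.* The function $f(y)=V(x,G_z(y))$ has slope bound $C\omega(Ct)$, and $f(H)=V(x,\Delta)$. Conditioning on each subtree as in (7) gives $\sum_{j\ge1}\mathbb Ef(Y_j)=\mathbb E\,\mathcal TV(x,\Delta)$. Take expectations in (9), using independence and $\mathbb E|Y_j|\le Cr$. ∎

### 2.2 The fraction of strongly changing cells

**Theorem 2.** *(a) For $0<q<\kappa$, $\mathbb E|\Delta|^q\le Cr^q$.*

*(b) If $\kappa<\infty$ and $q>\kappa$, then $\mathbb E|\Delta|^q\le Cr^\kappa$.*

*(c) If $\kappa<\infty$, there is $\delta>0$ such that $\mathbb P(|\Delta|>\delta)\asymp r^\kappa$ for small $r$.*

*Proof of (a) and (b).* We join a test function suited to small differences to one suited to large differences. Let $p_0<q\le Q$. Suppose that, for $|y|\le\delta_1$, a function $v$ has slope bound $Ct^{q-1}$ and satisfies

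$$v\ge c|y|^q,\qquad v-\mathcal Tv\ge c|y|^Q.$$

Choose $M$ so large that $Mv>|y|^{p_0}$ when $\delta_1/(1+\Gamma)\le|y|\le\delta_1$. Put $V=\min(Mv,|y|^{p_0})$ for $|y|\le\delta_1$, and $V=|y|^{p_0}$ elsewhere. Since $q>p_0$, we have $V=Mv$ near $y=0$. So $V$ has slope bound $Ct^{q-1}$.

Everywhere $V\le|y|^{p_0}$. At points of equality, (10) gives $V-\mathcal TV\ge(1-\beta)|y|^{p_0}$. At other points $|y|<\delta_1/(1+\Gamma)$, so $|G_Z(Jy)|\le\delta_1$ and

$$\mathcal TV\le M\mathcal Tv\le V-c|y|^Q.$$

Thus $V-\mathcal TV\ge c|y|^Q$ for all $|y|\le1$. Lemma 2 gives

$$\mathbb E|\Delta|^Q\le C\big(r^q+r\,\mathbb E|\Delta|^{q-1}\big). \tag{12}$$

For $p_0<q<\kappa$, take $v=v_q$ and $Q=q$. This is allowed by (10), (11) and $m(q)<1$. Since $\mathbb E|\Delta|^{q-1}\le\|\Delta\|_q^{q-1}$, (12) proves (a) in this range. Smaller $q$ are covered by (8).

Next take $q=\kappa$, any $Q\in(\kappa,\kappa+1)$, and $v=v_\kappa-v_Q$. Then

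$$v-\mathcal Tv=(m(Q)-1)\,v_Q+O(|y|^{\kappa+1}),$$

and $m(Q)>1$. So (12) and (a) give $\mathbb E|\Delta|^Q\le Cr^\kappa$. Larger exponents follow from $|\Delta|\le1$.

*Proof of (c).* The upper bound follows from (b). For the lower bound, we first show that there are $\nu>1$ and $t_0>0$ with

$$\mathbb P(|\Delta|>\nu t)\ge c\,\mathbb P(|\Delta|>t)\quad(0<t\le t_0),\qquad \mathbb P(|\Delta|>ct)\ge c\,\mathbb P(|Y_0|>t)\quad(t>0). \tag{13}$$

As $\Gamma>1$, we can choose $\nu>1$, a number $j_0$ with $\mathbb P(|J|\ge j_0)>0$, and a compact interval $I$ of positive length such that $j_0\sigma'\ge\nu$ on a neighborhood of $I$. By symmetry, given the $i$th branch and its weight, $|H|\ge|Y_i|$ with probability at least $1/2$. Given everything except $b$, we have $z\in I$ with probability at least $c$, because $h$ is bounded and $\rho$ is positive and continuous.

Suppose both events occur. If $i=1$, $|J_1|\ge j_0$ and $|\Delta_1|>t$, then monotonicity of $\sigma$ gives $|\Delta|>\nu t$, provided $t_0$ is small. If $i=0$, then $|\Delta|\ge c|Y_0|$, because $H$ is bounded and $\sigma'>0$. This proves (13).

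As $r\to0$, $Y_0/r$ converges in law to $U'(\zeta)\zeta'$, with $\zeta,\zeta'$ independent standard Gaussians. So $\mathbb P(|Y_0|>cr)\ge c$ for small $r$. Iterating (13) shows that, for each fixed $T$,

$$\liminf_{r\to0}\mathbb P(|\Delta|>Tr)>0. \tag{14}$$

Fix $p$ with $\max(p_0,\kappa-1)\le p<\kappa$. For small $\tau>0$, define

$$V_\tau=\big(v_\kappa-\tau^{\kappa-p}v_p\big)_+,\qquad \eta(t)=\mathbb E\big[|\Delta|^p\,1_{|\Delta|>t}\big].$$

There are constants $c_1,C_1$ such that $V_\tau$ vanishes for $|y|\le c_1\tau$ and is positive for $|y|>C_1\tau$. Hence $V_\tau$ has slope bound $Ct^{\kappa-1}1_{t\ge c_1\tau}$. Since $p\ge\kappa-1$, it also has slope bound

$$\omega(t)=C\tau^{\kappa-1-p}\,t^p\,1_{t\ge c_1\tau}.$$

The operator $\mathcal T_0$ preserves order, so $\mathcal T_0V_\tau\ge(v_\kappa-m(p)\tau^{\kappa-p}v_p)_+$. Using $m(p)<1$ and (11),

$$\mathcal TV_\tau-V_\tau\ge c\,\tau^{\kappa-p}|y|^p\,1_{|y|>C_1\tau}-C|y|^{\kappa+1}. \tag{15}$$

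We now bound the error term of Lemma 2. Using $|Y_j|\le C|\Delta_j|$ for $j\ge1$, and the second part of (13) for $Y_0$,

$$\sum_i\mathbb E\,\omega(C|Y_i|)\le C\tau^{\kappa-1-p}\,\eta(c_2\tau)$$

for some $c_2>0$. A bounded number of applications of the first part of (13) gives

$$\eta(c_2\tau)\le\eta(C_1\tau)+(C_1\tau)^p\,\mathbb P(|\Delta|>c_2\tau)\le C\eta(C_1\tau).$$

Since $V_\tau\ge0$, Lemma 2 and (15) yield

$$C\,\mathbb E|\Delta|^{\kappa+1}\ge(c-Cr/\tau)\,\tau^{\kappa-p}\,\eta(C_1\tau).$$

Take $\tau=Tr$ with $T$ a large constant. By (14), $\eta(C_1\tau)\ge cr^p$, so $\mathbb E|\Delta|^{\kappa+1}\ge cr^\kappa$. Finally,

$$\mathbb E|\Delta|^{\kappa+1}\le\delta^{1/2}\,\mathbb E|\Delta|^{\kappa+1/2}+\mathbb P(|\Delta|>\delta).$$

By (b), a small enough $\delta$ gives the claim. ∎

### 2.3 Higher differences

When $\kappa\ge2$, the smooth part of the code dominates $\mathbb E\Delta^2$. We remove it by taking higher differences. Let $s_\theta$ be a great circle, put $X(\theta)=\phi(s_\theta)$, and let $\Delta^{(j)}$ be the $j$th forward difference of $X$ at 0 with step $r$.

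**Theorem 3.** *If $\kappa<\infty$, $q\ge p_0$ and $jq>\kappa$, then $\mathbb E|\Delta^{(j)}|^q\le Cr^\kappa$. If $\kappa=\infty$, the same holds with $\kappa$ replaced by any finite number greater than $p_0$.*

*Proof.* Both cases use the same induction on $j$, starting from Theorem 2. Let $j\ge2$. Since $\Delta^{(j)}$ is bounded, we may decrease $q$ and assume that $p_0\le q<\kappa$ and $jq>\kappa$.

Write $h_l=h(s_{lr})$, and let $d_i$ be the $i$th forward difference of this sequence at $l=0$. Put

$$\varrho=\sum_{0\le l<j}|h_{l+1}-h_l|+\sum_{2\le i<j}|d_i|^{1/i}.$$

This variable is bounded. The $i$th difference of $u$ is $O(r^i)$ in every $L^p$ with $p<\infty$. The induction hypothesis, applied at order $i$ with exponent $jq/i$, therefore gives $\mathbb E\varrho^{jq}\le Cr^\kappa$.

Let $P(t)=\sum_{i<j}\binom ti d_i$. Then $P(l)=h_l$ for $l<j$, and $P(j)=h_j-d_j$. On $[0,j]$ we have $|P^{(i)}|\le C\varrho^i$ for $1\le i\le j$. By the chain rule, the $j$th derivative of $\sigma(P-b)$ is $O(\varrho^j)$, and hence so is its $j$th difference. Also $|d_j|\le C\varrho$. It follows that

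$$\Delta^{(j)}=\sigma(h_j-b)-\sigma(P(j)-b)+O(\varrho^j)=\sigma'(z)\,d_j+O\big(\varrho|d_j|+\varrho^j\big).$$

For any $\epsilon>0$ we have $\varrho|d_j|\le\epsilon|d_j|+C_\epsilon\varrho^j$, as one sees by separating the cases $\varrho\le\epsilon$ and $\varrho>\epsilon$. Let $S=\sum_kJ_k\Delta_k^{(j)}$ be the recurrent part of $d_j$. After rescaling $\epsilon$,

$$|\Delta^{(j)}|\le\sigma'(z)|S|+\epsilon|S|+C_\epsilon F,\qquad \|F\|_q\le Cr^{\kappa/q}, \tag{16}$$

where $F$ collects $\varrho^j$ and the modulus of the $j$th difference of $u$.

By A2 and (6), $\|\sigma'(z)S\|_{p_0}\le\beta^{1/p_0}\|\Delta^{(j)}\|_{p_0}$. Taking $\epsilon$ small in (16) gives $\|\Delta^{(j)}\|_{p_0}\le Cr^{\kappa/q}$.

To pass to exponent $q$, use the norm $\|\xi\|_*=(\mathbb E\,e_q(x)|\xi|^q)^{1/q}$, which is equivalent to $\|\xi\|_q$. By (9) and (7),

$$\|\sigma'(z)S\|_*^q\le m(q)\,\|\Delta^{(j)}\|_*^q+C\|\Delta^{(j)}\|_q^{q-1}\|\Delta^{(j)}\|_1 .$$

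As $m(q)<1$, Young's inequality gives $\|\sigma'(z)S\|_*\le(1-c)\|\Delta^{(j)}\|_*+Cr^{\kappa/q}$. Taking this norm in (16), with $\epsilon$ small, completes the induction. ∎

## 3. From response differences to eigenspectra

### 3.1 The kernel is a scale-free mixture

The pairs $(w_c\cdot s,\,w_c\cdot s')$ are standard Gaussian with correlation $s\cdot s'$. So $K$ is a function of $s\cdot s'$, and it is the same function for every $D$. It is continuous by (8). Schoenberg's theorem [20] states that a continuous function of $s\cdot s'$ that is positive semidefinite on spheres of every dimension has the form

$$K(s,s')=\sum_{k\ge0}a_k\,(s\cdot s')^k,\qquad a_k\ge0,\quad\sum_ka_k<\infty .$$

The $k$th term has angular width about $k^{-1/2}$. Let $A(t)=\sum_{k\ge t}a_k$.

**Theorem 4.** *If $\kappa<\infty$, then $A(t)\asymp t^{-\kappa/2}$ for $t\ge1$. If $\kappa=\infty$, then $A$ decays faster than every power.*

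*Proof.* Let $S_k$ be a simple random walk, so that $\cos^k\theta=\mathbb Ee^{i\theta S_k}$. The stationary process $X$ then has spectral weight $\sum_ka_k\mathbb P(S_k=l)$ at frequency $l$. Fix an integer $j>\kappa/2$. By Jensen's inequality and $\cos r\le e^{-r^2/2}$,

$$\mathbb E|\Delta^{(j)}|^2=\sum_ka_k\,\mathbb E(2-2\cos rS_k)^j\ge\sum_ka_k\,(2-2\cos^kr)^j\ge c\,A(r^{-2}).$$

Theorem 3 gives the upper bound. Replacing $\kappa$ by an arbitrarily large number treats $\kappa=\infty$. Summing over dyadic ranges of $k$, we also get

$$\sum_{k<t}a_kk^j\le Ct^{\,j-\kappa/2}. \tag{17}$$

For the lower bound, let $X_M$ be the de la Vallée Poussin mean of $X$ [21]. Its Fourier multiplier lies in $[0,1]$, equals 1 at frequencies up to $M$, and vanishes beyond $2M$. Its convolution kernel has $L^1$ norm at most 3. Since $0\le X\le1$, Bernstein's inequality gives $|X_M'|\le6M$.

Take $r=\delta/(12M)$. Whenever $|\Delta|>\delta$, the function $X-X_M$ changes by more than $\delta/2$ between 0 and $r$. For large $M$, Theorem 2(c) and stationarity therefore give

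$$cM^{-\kappa}\le\mathbb E\big(X(0)-X_M(0)\big)^2\le\sum_ka_k\,\mathbb P(|S_k|>M).$$

Now $\mathbb P(|S_k|>M)\le C(k/M^2)^j$. By (17), the last sum is at most $A(\epsilon M^2)+C\epsilon^{\,j-\kappa/2}M^{-\kappa}$. A small fixed $\epsilon$ gives $A(\epsilon M^2)\ge cM^{-\kappa}$, and monotonicity of $A$ finishes the proof. ∎

### 3.2 The eigenspectrum

**Theorem 5.** *Assume A1 and A2, and let the ensemble have dimension $d$. If $\Gamma>1$, then*

$$\lambda_n\asymp n^{-1-\kappa/d}.$$

*If $\Gamma\le1$, then $\lambda_n$ decays faster than every power of $n$. The constants may depend on the ensemble and on $D$.*

*Proof.* The map $\Psi(s)=\bigoplus_k\sqrt{a_k}\,s^{\otimes k}$ has kernel $K$. So $\Lambda_n$ is the least mean squared error in approximating $\Psi(s)$ by a sum $\sum_{i\le n}f_i(s)\psi_i$, with scalar functions $f_i$ and fixed vectors $\psi_i$.

*Upper bound.* We refine the covering argument of Ref. [1] by using polynomials in place of constants. Cover the support by $Cr^{-d}$ balls of radius $r$ centered on the sphere. In a ball with center $s_0$, write $s=s_0-ts_0+v$, where $v\perp s_0$, $|v|\le r$ and $0\le t\le r^2$. In the expansion of $s^{\otimes k}$, the terms with $i$ factors $v$ and $l$ factors $-ts_0$ add up to a tensor of norm

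$$\binom ki^{1/2}\binom{k-i}{l}|v|^i\,t^l\le\frac{(kr^2)^{i/2+l}}{\sqrt{i!}\;l!}.$$

Fix $j>\kappa/2$. If $kr^2<1$, keep the terms with $i+2l<j$, at a cost of at most $C(kr^2)^{j/2}$ in norm. If $kr^2\ge1$, keep nothing. On each ball the result is a polynomial in $s$ of degree less than $j$, so the approximation has rank at most $Cr^{-d}$. By Theorem 4 and (17), its squared error is at most

$$C\sum_ka_k\min(1,kr^2)^j\le Cr^\kappa .$$

Hence $\Lambda_n\le Cn^{-\kappa/d}$, and $\lambda_{2n}\le\Lambda_n/n$ gives the upper bound. When $\Gamma\le1$, the same argument applies with any finite exponent.

*Lower bound.* The kernel $\sum_{l\ge k}a_l(s\cdot s')^l$ is dominated by $K$ as an operator. Its trace is $A(k)$, and its modulus is at most $A(k)|s\cdot s'|^k$. The sum of its top $n$ eigenvalues is at most $\sqrt n$ times its Hilbert–Schmidt norm. So, for any ensemble and independent stimuli $s,s'$,

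$$\Lambda_n\ge A(k)\Big(1-\sqrt{n\,\mathbb E|s\cdot s'|^{2k}}\Big). \tag{18}$$

The eigenvalues for $\mu$ are at least $c$ times those for $\mu'$, so we may work with $\mu'$. Since $|s\cdot s'|^{2k}\le e^{-k|s-s'|^2}+e^{-k|s+s'|^2}$, the bound on the mass of balls gives $\mathbb E|s\cdot s'|^{2k}\le Ck^{-d/2}$. Taking $k$ to be a large multiple of $n^{2/d}$ gives $\Lambda_n\ge cn^{-\kappa/d}$.

By the upper bound, there is a fixed integer $M$ with $\Lambda_{Mn}\le\Lambda_n/2$ for all $n$. Therefore

$$\lambda_n\ge\frac{\Lambda_n-\Lambda_{Mn}}{Mn}\ge c\,n^{-1-\kappa/d}.\qquad∎$$

**Corollary 5.1.** *If $\Gamma>1$ and the ensemble has dimension $d$, there is $\epsilon'>0$ such that, with probability tending to 1, the finite networks of Theorem 1 satisfy (3) for all $n\le N^{\epsilon'}$.*

*Proof.* By Theorem 1 and Markov's inequality, the Hilbert–Schmidt norm of $K_N-K$ is at most $N^{-\epsilon/4}$ with probability tending to 1. This bounds the change in every eigenvalue. Take $\epsilon'(1+\kappa/d)<\epsilon/4$. ∎

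**Corollary 5.2.** *Let $\Gamma>1$ and $0<a<1$. If $\mathbb P(|s\cdot s'|>a)\le1/(8n)$, then $\Lambda_n\ge c\,(\log8n)^{-\kappa/2}$. The constant depends on $a$, but not on $D$ or the ensemble.*

*Proof.* Use (18) with the least $k$ such that $a^{2k}\le1/(8n)$. ∎

## 4. Why the exponent is close to the bound

Let $L=\max e_2/\min e_2$. If $\log\rho$ is $\ell$-Lipschitz, then so is the log-density of $W$, and the equation $\mathcal L_2e_2=m(2)e_2$ gives $L\le\exp(\ell\operatorname{ess\,sup}|J|)$.

**Theorem 6.** *Assume A1 and A2.*

*(a) The conditions $\mathcal E<\infty$, $g<1$ and $\kappa>2$ are equivalent. Also $g=1$ if and only if $\kappa=2$.*

*(b) If $g<1$, then $1/L\le(1-g^2)R\le L$.*

*(c) If $\mathcal E<\infty$ and $R\ge L+2L/\log(1/\beta)$, then $\kappa$ is finite and*

$$0<\kappa-2\le\frac{2L}{(R-L)\log(1/\beta)} .$$

*Proof.* (a) We have $\mathbb E\Delta^2=2\sum_ka_k(1-\cos^kr)$. The ratio $2(1-\cos^kr)/r^2$ is at most $k$ and tends to $k$. So $\mathcal E=\sum_kka_k=\sum_{k\ge1}A(k)$, which by Theorem 4 is finite exactly when $\kappa>2$. The statements about $g$ follow from Lemma 1, since $p_0\le2$.

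(b) Theorem 2(a) gives $\mathbb E|H|^3=o(r^2)$. Put $\psi(h)=\mathbb E_b[e_2(\sigma(h-b))\,\sigma'(h-b)^2]$, which is Lipschitz because $\rho$ has bounded variation. Then

$$\mathbb E[e_2(x)\Delta^2]=\mathbb E[\psi(h)H^2]+o(r^2).$$

Exchanging $s$ and $s'$ in branch $i$ alone preserves the law and replaces $(h,Y_i)$ by $(h+Y_i,-Y_i)$. So for $i\ne j$,

$$2\,\mathbb E[\psi(h)Y_iY_j]=\mathbb E\big[(\psi(h)-\psi(h+Y_i))Y_iY_j\big]=O(r^3).$$

By (7), the diagonal terms with $j\ge1$ sum to $g^2\,\mathbb E[e_2(x)\Delta^2]$. Thus

$$(1-g^2)\,\mathbb E[e_2(x)\Delta^2]=\mathbb E[e_2(x)\,\sigma'(z)^2Y_0^2]+o(r^2).$$

Bound $e_2$ by its extreme values, divide by $r^2$, and use $r^{-2}\mathbb E[\sigma'(z)^2Y_0^2]\to\mathcal E_0$.

(c) Put $\vartheta=(\kappa-2)/(\kappa-p_0)$, with $\vartheta=1$ if $\kappa=\infty$. Lemma 1 gives $g^2\le\beta^\vartheta$. By (b), $g^2\ge1-L/R$, so

$$\vartheta\log(1/\beta)\le\log(1/g^2)\le\frac L{R-L}.$$

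The hypothesis gives $\vartheta\le1/2$. Hence $\kappa$ is finite, and $\kappa-2=\vartheta(2-p_0)/(1-\vartheta)\le2\vartheta$. ∎

Part (c) and Theorem 5 give (4). The following example shows that both marginal stability and arbitrarily large amplification occur.

**Example 1.** Let $\sigma_1$ be the logistic function and $\sigma(z)=\sigma_1(\gamma z)$, where $\gamma>0$ sets the steepness. Take $U=\tanh$, $\rho=\sigma_1'$, $B=3$ and $J=\pm1$. For every $\gamma$, the assumptions hold with $p_0=1$, $\beta\le3/4$ and $L\le e$. If $\rho_W$ is the density of $W$, then

$$\mathcal L_2f(x)=3\gamma\,\mathbb E_J\!\int\sigma_1'(t)^2\,f(\sigma_1(t))\,\rho_W(t/\gamma-Jx)\,dt .$$

The convergence on the tree in Theorem 1 is uniform in $\gamma$ in $L^1$, so $\rho_W$ depends continuously on $\gamma$ in the supremum norm. Thus $\mathcal L_2$ is continuous in operator norm, and so is its spectral radius $g^2$, by compactness. The density $\rho_W$ is bounded above, and bounded below on compact sets, uniformly in $\gamma$. Hence $g\to0$ as $\gamma\to0$, and $g\to\infty$ as $\gamma\to\infty$.

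There is therefore a least $\gamma_c$ at which $g=1$. As $\gamma$ increases to $\gamma_c$, the sensitivity stays finite, $R\to\infty$, and $\alpha$ tends to $1+2/d$ from above. At $\gamma_c$, every ensemble of dimension $d$ has $\lambda_n\asymp n^{-1-2/d}$.
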